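# On the expressive power of second order symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which convex sets can be described by a symmetric dual pair with a convex–concave kernel over given cones. If the kernel is twice differentiable and optimal solutions lift to saddle points, then every cone so described is also described by a bi-affine kernel over the same cones. For polynomial kernels no attainment is needed: a description of degree $d$ and accuracy $\varepsilon$ yields linear factorizations of normalized local slack matrices with error $O((d^4\varepsilon)^{1/3})$, and the exponent 4 is sharp. Known lower bounds for conic lifts of cones thereby extend to nonlinear minimax programs. For the perfect matching polytope on $n$ nodes, twice differentiable kernels with attainment need $2^{\Omega(n)}$ inequalities over orthants, but only $O(n^{10})$ over a polyhedral cone. Only inequalities are counted, and the last construction has exponentially many free variables.

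*Keywords:* Symmetric duality; Cone constraints; Minimax; Extended formulations; Perfect matching

## 1. Introduction

Symmetric duality began with the quadratic programs of Dorn [10]. Dantzig et al. [8] replaced the quadratic by a convex–concave kernel on a product of orthants, and Bazaraa and Goode [3] replaced the orthants by convex cones. Second order duals were introduced by Mangasarian [18]. Ahmad and Husain [1] corrected earlier work on second order symmetric pairs over cones, and treated multiobjective and mixed integer programs.

This literature extends linear programming in two directions, through the kernel and through the cones. It leaves open whether one extension can do the work of the other. In the first order theory the kernel suffices: the augmented Lagrangian of Rockafellar [20] describes every closed convex set without constraints. That kernel, however, is not twice differentiable.

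For bi-affine kernels, what given cones can describe is the subject of extended formulations, surveyed in [14]. Yannakakis [25] and Gouveia et al. [16] related such formulations to factorizations of slack matrices. Fiorini et al. [15], Braun et al. [6] and Rothvoss [21] proved exponential lower bounds for linear programs. Lee et al. [17], Fawzi [13], Averkov [2], Scheiderer [22] and Bodirsky et al. [5] found obstructions for semidefinite programs. We know of no corresponding results for nonlinear kernels.

We consider twice differentiable kernels for which optimal solutions lift to saddle points, and polynomial kernels with no such requirement. In both classes the kernel cannot replace the cones. For example, the $3\times3$ semidefinite cone cannot be described over second order cones, and 0/1 quadratic programming needs exponentially many linear inequalities. In the first class the kernel and the cones also reinforce each other. Polyhedral cones, which are equivalent to orthants in linear programming, become exponentially more economical in the number of inequalities.

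The paper has five sections. Section 2 defines formulations. Section 3 proves the linearization theorems and determines the best accuracy obtainable from a given degree. Section 4 treats 0/1 quadratic programming and perfect matching. Section 5 states what remains open.

## 2. Notations and preliminaries

Let $X$ and $Y$ be nonempty closed convex sets in Euclidean spaces. A *kernel* is a differentiable function $K$ on a neighbourhood of $X\times Y$ which, on $X\times Y$, is convex in $x$ and concave in $y$. For cones $X=C_1$ and $Y=C_2$ with polars $C_1^*$ and $C_2^*$, the scalar form of the pair in [1] is

$$\begin{aligned}
\textbf{(WP)}\quad&\text{Minimize } K-y^T(\nabla_yK+\nabla_{yy}Kp)-\tfrac12p^T\nabla_{yy}Kp\\
&\text{subject to } \nabla_yK+\nabla_{yy}Kp\in C_2^*,\quad x\in C_1,\\
\textbf{(WD)}\quad&\text{Maximize } K-x^T(\nabla_xK+\nabla_{xx}Kq)-\tfrac12q^T\nabla_{xx}Kq\\
&\text{subject to } -\nabla_xK-\nabla_{xx}Kq\in C_1^*,\quad y\in C_2.
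\end{aligned}$$

Let $P$ be a nonempty closed convex set, and let $\pi$ be an affine map from the space of $X$ to that of $P$. Put

$$m(c)=\inf_{z\in P}c^Tz,\qquad \operatorname{val}(c)=\inf_{x\in X}\sup_{y\in Y}\,[K(x,y)+c^T\pi x].$$

**Definition 1.** The pair $(K,\pi)$ is a *formulation* of $P$ over $(X,Y)$ if $\operatorname{val}=m$. For $\varepsilon>0$, it is an *$\varepsilon$-formulation* if $m(c)-\varepsilon\le\operatorname{val}(c)\le m(c)+\varepsilon$ whenever $\|c\|_\infty\le1$. It is *polynomial* if $K$ is a polynomial.

**Definition 2.** A formulation is *attained* if

(A1) for each $z\in P$ there is $x_z\in X$ with $\pi x_z=z$ and $K(x_z,\cdot)\le0$ on $Y$; and

(A2) for each $c$ attaining its minimum on $P$ there is $y_c\in Y$ with $K(x,y_c)+c^T\pi x\ge m(c)$ for all $x\in X$.

A *second order formulation* is an attained formulation with a twice differentiable kernel.

**Remark 1.**

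(i) Attainment means that every minimizer $z$ of every $c$ lifts to a saddle point of $K+c^T\pi x$. Over cones, a saddle point is a common feasible point of (WP) and (WD), with $p=q=0$ and equal objective values. This is the conclusion of the strong duality theorem in [1].

(ii) The second order invexity inequality of [1] bounds from above a quadratic in $q$ with leading part $-\frac12q^T\nabla_{xx}Kq$. Hence $\nabla_{xx}K\succeq0$, and likewise $\nabla_{yy}K\preceq0$. Kernels satisfying those hypotheses everywhere are therefore covered.

(iii) If $P=\pi\{x:g_1(x)\le0,\dots,g_r(x)\le0\}$ with twice differentiable convex $g_j$, then $K=\sum y_jg_j$ is a formulation with $Y=\mathbb R^r_+$. It is attained under Slater's condition.

**Remark 2.** Neither requirement on a second order formulation can simply be dropped. Take $\pi$ to be the identity.

(i) The augmented Lagrangian
$$K(x,y)=\min_{z\in P}\left[y^T(x-z)+\tfrac12|x-z|^2\right]$$
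is convex–concave on the whole space and has a Lipschitz gradient. It is an attained formulation of $P$, with $x_z=z$ and $y_c=-c$.

(ii) If $\Phi\ge0$ is smooth, convex and vanishes exactly on $P$, then $y\Phi(x)$ is a formulation of $P$ with $Y=\mathbb R_+$.

**Definition 3.** A *slack matrix* of $P$ is a possibly infinite matrix $S_{ab}=c_b^Tz_a-m(c_b)$, where $z_a\in P$ and each $c_b$ attains its minimum on $P$. It is *local at $z_0\in P$* if $z_0$ minimizes every $c_b$. A *linear factorization* of a matrix $S$ over $(X,Y)$ is an identity

$$S_{ab}=\alpha_a(y_b)+\beta_b(x_a),$$

where $x_a\in X$, $y_b\in Y$, and the affine functions $\alpha_a$ and $\beta_b$ are nonnegative on $Y$ and $X$, respectively.

Suppose $X$ and $Y$ are polyhedra with $r$ inequalities in all. By Farkas' lemma, a matrix with a linear factorization has *nonnegative rank* at most $r+2$. That is, it is a sum of at most $r+2$ nonnegative matrices of rank one.

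We use the following form of the minimax theorem [12]. For a real convex–concave function on a product of convex sets, infimum and supremum commute if one set is compact and the function is continuous in that variable. The classical polynomial inequalities used below are in [9].

## 3. Symmetric formulations over arbitrary cones

**Theorem 1 (Linearization).** *Let $P$ have a second order formulation over $(X,Y)$. Then every local slack matrix of $P$ has a linear factorization over $(X,Y)$. If $P$ is a cone, it has an attained formulation over $(X,Y)$ with a bi-affine kernel.*

**Proof.** Fix $z_0\in P$. Let $x_0=x_{z_0}$, and let $y_0$ be given by (A2) for $c=0$. With all derivatives taken at $(x_0,y_0)$, define

$$T(x,y)=K(x_0,y_0)+\nabla_xK^T(x-x_0)+\nabla_yK^T(y-y_0)+(x-x_0)^T\nabla_{xy}K\,(y-y_0).$$

Let $z\in P$. The convex function $K(\cdot,y_0)$ is nonnegative on $X$ and vanishes at $x_0$ and $x_z$. It therefore vanishes at $x(s)=x_0+s(x_z-x_0)$ for $0\le s\le1$. For $y\in Y$, the function

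$$\varphi(s)=\nabla_yK(x(s),y_0)^T(y-y_0)=\lim_{t\downarrow0}\frac{K(x(s),y_0+t(y-y_0))}{t}$$

is consequently convex, and $\varphi(1)\le0$ by (A1). Thus

$$T(x_z,y)=\varphi(0)+\varphi'(0)\le0\qquad(y\in Y).\tag{1}$$

Now let $c$ be minimized at $z_0$. The concave function $K(x_0,\cdot)$ is nonpositive and vanishes at $y_0$ and $y_c$, hence between them. For $x\in X$, the function

$$\psi(t)=\nabla_xK(x_0,y_0+t(y_c-y_0))^T(x-x_0)$$

is therefore concave. Since $x_0$ minimizes $K(x,y_c)+c^T\pi x$, we have $\psi(1)\ge-c^T(\pi x-z_0)$. By the symmetry of second derivatives, $T(x,y_c)=\psi(0)+\psi'(0)\ge\psi(1)$. Hence

$$T(x,y_c)+c^T\pi x-m(c)\ge0\qquad(x\in X).\tag{2}$$

For the factorization, take $\alpha_z=-T(x_z,\cdot)$ and let $\beta_c$ be the left side of (2).

If $P$ is a cone, choose $z_0=0$. Every $c$ with finite $m(c)$ is minimized there, so (1) and (2) say that $(T,\pi)$ is an attained formulation. □

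For polynomial kernels we can dispense with saddle points and allow errors. Two lemmas are needed.

**Lemma 1.** *Let $d\ge2$ and $\delta=d^{-2}$. If a complex polynomial $f$ of degree at most $d$ satisfies $|f(s)|\le1+s/\delta$ on $[0,\frac12]$, then $|f|$ is bounded by an absolute constant on the complex disc $|s|\le\delta$.*

**Proof.** The polynomial $g=(f-f(0))/s$ is bounded by $3/\delta$ on $[\delta,\frac12]$. The increasing affine map of this interval onto $[-1,1]$ sends the disc into $|w+1|\le16\delta$. There $|w|+|w^2-1|^{1/2}\le1+18/d$. Bernstein's growth inequality gives $|g|\le3e^{18}/\delta$ on the disc. □

**Lemma 2.** *Let $y_0\in Y$, and let $V=-V$ be compact and convex. Let $\ell$ be affine, with $\ell(y_0)=0$ and $\ell>-\eta$ on $Y\cap(y_0+V)$. Then some affine $\alpha$ is nonnegative on $Y$ and satisfies $|\alpha-\ell|\le2\eta$ on $y_0+V$.*

**Proof.** By compactness, the hypothesis persists when a small ball is added to $V$. We may thus take $V$ to be the unit ball of a norm. Convexity of $Y$ gives $\ell(y)+\eta+\eta\|y-y_0\|\ge0$ on $Y$. By the minimax theorem, the norm can be replaced here by one linear functional of dual norm at most one. The resulting function is $\alpha$. □

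**Theorem 2 (Stable linearization).** *Let $P$ have a polynomial $\varepsilon$-formulation over $(X,Y)$ of degree at most $d$, where $d\ge2$. Let $S$ be a finite local slack matrix with $\|c_b\|_\infty\le1$ and entries at most $L>0$. Then some matrix $\widetilde S$ with a linear factorization over $(X,Y)$ satisfies*

$$\max_{a,b}|S_{ab}-\widetilde S_{ab}|\le C\,(L^2d^4\varepsilon)^{1/3},$$

*where $C$ is an absolute constant.*

**Proof.** Put $\delta=d^{-2}$, $\sigma=(d^4\varepsilon/L)^{1/3}$ and $h=\sigma\delta$. The asserted bound is $C\sigma L$. If $\sigma>\frac12$, take $\widetilde S=0$. Otherwise, adjoin to $S$ the row $z_0$ at which it is local and the column $c_0=0$.

*Step 1: approximate solutions.* Let $F(x)=\sup_YK(x,\cdot)$, so that $F\ge\operatorname{val}(0)\ge-\varepsilon$. The minimax theorem on the domain of $F$ gives

$$\inf_{x\in X}\,[F(x)+\|\pi x-z_a\|_1]=\max_{\|c\|_\infty\le1}[\operatorname{val}(c)-c^Tz_a]\le\varepsilon.$$

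Hence there are $x_a\in X$ with

$$K(x_a,\cdot)\le2\varepsilon\ \text{ on }Y,\qquad\|\pi x_a-z_a\|_1\le3\varepsilon.\tag{3}$$

Put $\widehat X=\operatorname{conv}\{x_a\}$, $U=\widehat X-\widehat X$ and $X'=X\cap(x_0+U)$. Since $X'$ is compact, the minimax theorem gives $y_b\in Y$ with $K(x,y_b)+c_b^T(\pi x-z_0)\ge-2\varepsilon$ on $X'$. Thus

$$K(x,y_b)+c_b^T(\pi x-\pi x_0)\ge-5\varepsilon\qquad(x\in X').\tag{4}$$

Put $\widehat Y=\operatorname{conv}\{y_b\}$ and $V=\widehat Y-\widehat Y$. The numbers $S'_{ab}=c_b^T(\pi x_a-\pi x_0)$ are within $6\varepsilon$ of $S_{ab}$, and vanish if $a=0$ or $b=0$. Since $K$ is convex–concave, (3) and (4) extend to convex combinations of the pairs $(x_a,z_a)$ and $(y_b,c_b)$.

*Step 2: the kernel is almost bilinear.* For $\xi_1,\xi_2\in\widehat X-x_0$ and $\zeta_1,\zeta_2\in\widehat Y-y_0$, set

$$k(s,t)=K(x_0+s_1\xi_1+s_2\xi_2,\ y_0+t_1\zeta_1+t_2\zeta_2).$$

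On $[0,\frac12]^4$, Step 1 gives

$$|k|\le(L+6\varepsilon)(s_1+s_2)(t_1+t_2)+5\varepsilon\le2L\delta^2\prod_{i=1}^2(1+s_i/\delta)(1+t_i/\delta).$$

Apply Lemma 1 in each variable. On the complex polydisc of radius $\delta$ we obtain $k=O(L\delta^2)$, while $k(s,0)$ and $k(0,t)$ are $O(\varepsilon)$.

Now use Cauchy's estimates on the polydisc of radius $h$. The monomials of total degree at least three contribute $O(L\delta^2\sigma^3)=O(\varepsilon)$. The remaining monomials involving only $s$ or only $t$ also contribute $O(\varepsilon)$. Taking $s=t=(h,-h)$, we conclude that

$$K-T=O(\varepsilon)\quad\text{on }(x_0+hU)\times(y_0+hV),\tag{5}$$

where $T(x,y)=(x-x_0)^T\nabla_{xy}K(x_0,y_0)(y-y_0)$.

*Step 3: the factorization.* Let $x_a'=x_0+h(x_a-x_0)$ and $y_b'=y_0+h(y_b-y_0)$. Define

$$\alpha_a^0(y)=-T(x_a',y),\qquad\beta_b^0(x)=T(x,y_b')+hc_b^T(\pi x-\pi x_0).$$

These functions vanish at $y_0$ and $x_0$, respectively. By (3)–(5), they are at least $-O(\varepsilon)$ on $Y\cap(y_0+hV)$ and $X\cap(x_0+hU)$. Moreover,

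$$\alpha_a^0(y_b')+\beta_b^0(x_a')=h^2S'_{ab}.$$

Correct both functions by Lemma 2 and divide by $h^2$. The resulting linear factorization differs from $S$ by $O(\varepsilon/h^2)=O(\sigma L)$. □

A *lift with blocks $k_1,\dots,k_r$* of a set expresses it as a projection of a set defined by linear equations and by linear matrix inequalities of orders $k_1,\dots,k_r$.

**Theorem 3 (Transfer to conic lifts).** *Let $X$ and $Y$ have lifts with blocks $k_1,\dots,k_r$ in all. Let $P$ have a second order formulation or a polynomial formulation over $(X,Y)$. If $z_0\in P$ and $Q=\operatorname{cone}(P-z_0)$ is closed, then $Q$ has a lift with blocks $k_1,\dots,k_r,1,1$.*

**Proof.** Consider $S(z,c)=c^T(z-z_0)$, where $z\in P$, $|z-z_0|\le1$, $|c|\le1$ and $z_0$ minimizes $c$. By Theorem 1 or 2, every finite submatrix is a limit of matrices with linear factorizations.

The given lifts can be made strictly feasible: pass to the affine hull and compress each block to its range at a relative interior point. By semidefinite duality, every linear factorization then has the form $\sum_i\langle A_i(z),B_i(c)\rangle$, with positive semidefinite blocks of orders $k_1,\dots,k_r,1,1$.

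For a finite matrix with entries at most 2, these factors can be bounded uniformly (compare [7]). In each block, compress to the span of the ranges of the $A_i(z)$. Choose a matrix of maximal determinant in their convex hull, and make it the identity by a congruence, transforming the $B_i(c)$ inversely. Maximality gives $\operatorname{tr}A_i(z)\le k_i$. Pairing with the identity gives $\operatorname{tr}B_i(c)\le2$.

Tychonoff's theorem now yields an exact factorization of all of $S$. As in [16, 25], consider the cone

$$\Big\{w:\ \text{there are }A_i\succeq0\text{ with }c^Tw=\sum_i\langle A_i,B_i(c)\rangle\text{ for all columns }c\Big\}.$$

It contains $Q$ and lies in the bipolar of $Q$. Hence it equals $Q$. □

Let $\mathrm{COR}_n=\operatorname{conv}\{aa^T:a\in\{0,1\}^n\}$, and let $\mathbb S^n_+$ denote the semidefinite cone.

**Corollary 1.** *Let $X$, $Y$ and the formulation be as in Theorem 3.*

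*(i) If $P=\mathbb S^n_+$ and $n\ge2$, then $\max k_i\ge n$.*

*(ii) $P$ is not the cone of nonnegative ternary sextics, nor a copositive cone of order at least five.*

*(iii) If $P=\mathrm{COR}_n$, then $\sum k_i\ge2^{\Omega(n^{2/13})}$.*

**Proof.** Take $z_0=0$. Every lift of $\mathbb S^n_+$ has a block of order at least $n$ [2, 13]. The cones in (ii) have no lift [5, 22]. Every lift of $\mathrm{COR}_n$ has total order $2^{\Omega(n^{2/13})}$ [17], and the equations $Z_{11}=1$, $Z_{1i}=Z_{ii}$ cut a copy of $\mathrm{COR}_{n-1}$ from $\operatorname{cone}(\mathrm{COR}_n)$. □

Second order cones have lifts with blocks of order two, so (i) excludes them for $\mathbb S^3_+$.

We next show that $d^4\varepsilon$ is the right quantity in Theorem 2.

**Lemma 3.** *For $d\ge2$ there is a polynomial $k_d$ of degree $O(d)$, convex–concave on $\mathbb R\times\mathbb R$, such that*

$$k_d(x,y)\le O(d^{-4})\ \text{ if }0\le x\le1,\qquad k_d(x,y)\ge-xy-O(d^{-4})\ \text{ if }0\le y\le1.$$

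**Proof.** All constants are independent of $d$. Let $I=[0,4d^2]$, and let $\mathcal B$ be the class of polynomials of degree $O(d)$ that are $O(1)$ on $I$. It is closed under sums and products and, by Markov's inequality, under differentiation. With $T_d$ the Chebyshev polynomial, put

$$\tau(u)=T_d\Big(1-\frac u{2d^2}\Big),\qquad f=\frac{2(1-\tau)}u,\qquad E=f^{11},\qquad R=\frac{1-E}u.$$

These are polynomials, since $\tau(0)=f(0)=1$. By the mean value theorem, $f,uf,R,uR\in\mathcal B$. Also $u^9E,u^9E',u^9E''\in\mathcal B$.

*Step 1: a convex majorant.* Define $\theta$ by

$$\theta''=(R^2+E^2)^2+(2\tau')^6,\qquad\theta(2d^2)=1,\qquad\theta'(2d^2)=0.$$

Then $\theta\ge1$. Since $uR+E=1$, we have $\theta''\ge(1+u^2)^{-2}$.

Let $\varrho$ be the distance from $u$ to the nearer end of $I$. On $I$, the inequalities of Markov and Bernstein give $|2\tau'|\le\min(1,\sqrt{2/\varrho})$. Hence $\theta''=O((1+\varrho)^{-3})$ there, and $\theta\in\mathcal B$.

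Outside $I$ we have $|2\tau'|\ge1$ and $|\tau''|\le|\tau'|$, so $\theta''\ge\max(1,|\tau''|)$. Integrating twice gives $\theta\ge1+\varrho^2/2$ and $|\tau|\le2\theta$ there. By the extremal growth of Chebyshev polynomials, each member of $\mathcal B$ is bounded in absolute value on $\mathbb R$ by $C\theta^N$, for some constants $C$ and $N$.

Call a function of $(x,y)$ *small* if, for some constants $C$ and $N$, its absolute value is at most

$$C(\theta(x)+\theta(y))^N(1+x^2+y^2)^{-2}.$$

*Step 2: a rational model.* Let

$$g=\tfrac14y^2(5w^2-2w^3-3),\qquad w=\frac y{x+y}.$$

Differentiation gives

$$g_{xx}=\tfrac32w^4(5-4w),\qquad g_{yy}=-\tfrac32(1-w)^4(1+4w).$$

Thus $g$ is convex–concave on the sector $5x+y\ge0$, $x+5y\ge0$, away from the origin. On the positive axes, $g=0$, $g_x(0,y)=-y$ and $g_y(x,0)=0$. Within the sector it follows that $g\le0$ for $x\ge0$, and $g\ge-xy$ for $y\ge0$.

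Put $u=(x+y)/2$, and obtain a polynomial $\tilde g$ by replacing $w$ with $yR(u)/2=w(1-E(u))$. Let $\Omega$ be the part of the sector where $u\ge1$.

On $\Omega$ we have $|x|+|y|=O(u)$. The function $\tilde g-g$ and its first two derivatives are linear combinations of terms $y^iu^{-j}\Pi(u)$. Here $i\le5$, $j\ge0$, and $\Pi$ is a nonempty product of factors $E,E',E''$. These terms are small on $\Omega$, because $u^9\Pi\in\mathcal B$ and $\theta(u)\le\theta(x)+\theta(y)$.

Outside $\Omega$, the positive parts of $x$ and $y$ are bounded by 2 plus a multiple of the sum of their negative parts. Hence $1+|x|+|y|=O(\theta(x)+\theta(y))$. So $\tilde g$, its second derivatives and $xy$ are small there.

Consequently there are constants $C$ and $N\ge2$ such that, with $\Theta=\theta^N$ and $W=C(\Theta(x)+\Theta(y))(1+x^2+y^2)^{-2}$,

$$\tilde g_{xx}\ge-W,\qquad\tilde g_{yy}\le W,\qquad\tilde g\le W\ \ (x\ge0),\qquad\tilde g\ge-xy-W\ \ (y\ge0).$$

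*Step 3: restoring convexity and concavity.* Write $a=\Theta(x)$ and $b=\Theta(y)$, and put

$$\Xi=10(a^3-b^3)+ab^2-a^2b.$$

Since $\Theta'^2\le2\Theta\Theta''$ and $\Theta''\ge\theta''$,

$$\Xi_{xx}\ge(30a^2+b^2-6ab)\Theta''(x)\ge\tfrac12(a+b)(1+x^2)^{-2}.$$

As $\Xi$ is antisymmetric, $\kappa=\tilde g+2C\Xi$ is convex–concave on the whole plane.

For $x\in I$ we have $a=O(1)$. Then $W+2C\Xi$ is at most a cubic in $b\ge1$ with bounded coefficients and leading coefficient $-20C$. Hence $\kappa\le O(1)$. Likewise $\kappa\ge-xy-O(1)$ for $y\in I$. Take $k_d(x,y)=\kappa(4d^2x,4d^2y)/(16d^4)$. □

**Theorem 4 (Sharpness).** *Let $P$ be a polytope with more than one point. For $d\ge2$, let $\varepsilon_d$ be the infimum of those $\varepsilon$ for which $P$ has a polynomial $\varepsilon$-formulation of degree at most $d$, with $X$ and $Y$ whole spaces of any dimensions. Then $\varepsilon_d$ lies between two positive multiples of $d^{-4}$, with constants depending only on $P$.*

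**Proof.** The polytope has a local slack matrix $\left(\begin{smallmatrix}0&0\\0&L\end{smallmatrix}\right)$ with $L>0$. Nonnegative affine functions on a whole space are constant, so any linear factorization errs by at least $L/4$. Theorem 2 gives the lower bound.

Write $P=\{z:\ell_j(z)\ge0\text{ for all }j\}$, with finitely many affine $\ell_j$ satisfying $\ell_j\le1$ on $P$. By Hoffman's error bound there is $\Lambda$ such that

$$c^Tz+\Lambda\sum_j\max(0,-\ell_j(z))\ge m(c)$$

for all $z$ and all $\|c\|_\infty\le1$. By Lemma 3, the kernel $\Lambda\sum_jk_d(\ell_j(z),y_j)$ gives an $O(d^{-4})$-formulation of degree $O(d)$. Rescaling $d$ proves the upper bound, the finitely many small degrees being covered by $K=|z|^2$. □

## 4. Symmetric formulations of integer programs

We first treat 0/1 quadratic programming, using the slack matrix and the rectangle argument of [6, 15].

**Theorem 5 (Quadratic programming).** *There is $\gamma>0$ with the following property for all large $n$. Let $\mathrm{COR}_n\subseteq P\subseteq\mathbb S^n_+$, and let $X$ and $Y$ be polyhedra with $r$ inequalities in all. Suppose that $P$ has over $(X,Y)$ either*

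*(i) a second order formulation; or*

*(ii) a polynomial $\varepsilon$-formulation of degree at most $d$, where $d\ge2$ and $\varepsilon\le\gamma(nd)^{-4}$.*

*Then $r\ge2^{\gamma n}$.*

**Proof.** For $a,b\in\{0,1\}^{n-1}$, take $z_a=(1,a)(1,a)^T$ and $c_b=(1,-b)(1,-b)^T$. The slack matrix $S_{ab}=(1-a^Tb)^2\le n^2$ is local at the origin.

Razborov's lemma [19] provides a constant $\kappa\in(0,1]$ and, for large $n$, probability measures $\mu_i$ on $\{a^Tb=i\}$, $i=0,1$, such that

$$\mu_1(A\times B)\ge\kappa\,\mu_0(A\times B)-2^{-\kappa n}$$

for all sets $A$ and $B$. If $\gamma$ is small, Theorem 1 or 2 gives a matrix $\widetilde S$ of nonnegative rank at most $r+2$ within $\kappa/4$ of $S$. Each rank one summand is $n^2+1$ times an average of indicators of sets $A\times B$. Integrating,

$$\kappa/4\ge\kappa(1-\kappa/4)-(r+2)(n^2+1)2^{-\kappa n}.$$

The assertion follows. □

**Remark 3.** Second order cones have polyhedral approximations of size polynomial in the dimension and $\log(1/\varepsilon)$ [4]. Theorem 5 rules out an analogue for $\{Z\succeq0:Z_{ii}\le1\}$, even with polynomial kernels whose degree is polynomial in $n$ and $\log(1/\varepsilon)$.

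For even $n$, let $\mathrm{PM}_n$ be the perfect matching polytope of the complete graph. Write $\delta(U)$ for the set of edges with exactly one end in $U$. By Edmonds' theorem [11], $\mathrm{PM}_n$ is defined by the degree equations, $z\ge0$, and $z(\delta(U))\ge1$ for odd $U$.

The cones at the vertices of $\mathrm{PM}_n$ have small linear lifts, as shown by Ventura and Eisenbrand [24]. Theorem 3 therefore gives no useful bound. Over orthants, however, the local linearizations must agree.

**Theorem 6 (Orthants).** *Let $P$ have a second order formulation over $(X,Y)$, where $X$ is a polyhedron with $r_1$ inequalities and $Y=\mathbb R_+^{r_2}\times\mathbb R^s$. Let $S$ be a finite slack matrix in which any two columns, distinct or not, have a common zero. Then $S$ has nonnegative rank at most $r_1+r_2+1$. In particular, $r_1+r_2\ge2^{\Omega(n)}$ for $P=\mathrm{PM}_n$.*

**Proof.** Choose $x_a$ and $y_b$ by (A1) and (A2), and $y_0$ for $c=0$. Let $\Delta$ and $H$ be the convex and affine hulls of the $x_a$. For $x\in\Delta$ we have $K(x,\cdot)\le0=K(x,y_0)$.

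Put $g_j=\partial K/\partial y_j(\cdot,y_0)$ and $J=\{j\le r_2:(y_0)_j=0\}$. For $j\notin J$, $g_j$ vanishes on $\Delta$. For $j\in J$, it is nonpositive and convex there, as in the proof of Theorem 1.

For each row $v$, let $t_{jv}$ be the tangent affine function of $g_j|_H$ at $x_v$. Thus $t_{jv}\le g_j\le0$ on $\Delta$. If $S_{vb}=0$, inequality (2) with base point $(x_v,y_0)$ becomes

$$\sum_{j\in J}(y_b)_j\,t_{jv}(x)+c_b^T\pi x-m(c_b)\ge0\qquad(x\in X\cap H).\tag{6}$$

Suppose $S_{vb}=S_{wb}=0$, $j\in J$ and $(y_b)_j>0$. Taking $x=x_w$ in (6) gives $t_{jv}(x_w)=g_j(x_w)=0$. Hence $x_w$ minimizes $g_j-t_{jv}$ on $\Delta$, and so $t_{jw}\ge t_{jv}$ on $\Delta$. By symmetry, $t_{jw}=t_{jv}$.

Since any two columns have a common zero, there is one function $t_j$ equal to $t_{jv}$ whenever $S_{vb}=0$ and $(y_b)_j>0$. Put $t_j=0$ if this never occurs. The left side $\beta_b$ of (6) is then independent of $v$, and

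$$S_{ab}=\beta_b(x_a)+\sum_{j\in J}(-t_j(x_a))(y_b)_j.$$

Farkas' lemma on $X\cap H$ gives the rank bound.

For $\mathrm{PM}_n$, take the matrix $|M\cap\delta(U)|-1$, indexed by perfect matchings and odd sets. Its nonnegative rank is $2^{\Omega(n)}$ [21]. Two odd sets divide the nodes into four cells. Exactly two cells are odd, and both cuts separate them. Join these two cells by one edge and match all other nodes within their cells. This matching is a common zero of the two columns. □

The proof used the convexity of each $g_j$ separately, which a general polyhedral cone does not provide. We now show that the conclusion fails for such cones.

Let $\mathcal M$ be the set of perfect matchings. A *conjunction of width $k$* is the indicator of at most $k$ conditions $i\in U$ or $i\notin U$, regarded as a function of an arbitrary node set $U$. Let $\mathcal F$ be the span of the conjunctions of width 10. Let $Y_0\subset\mathcal F^*$ consist of the functionals that are nonnegative on these conjunctions. This Sherali–Adams cone [23] is defined by $O(n^{10})$ inequalities. For $v\in\mathcal M$, put

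$$k_v(U)=|v\cap\delta(U)|,\qquad\nu_v=\frac2n\,k_v(k_v-1).$$

**Lemma 4.** *There are $\lambda_{va}\in\mathcal F$, for $v,a\in\mathcal M$, and a constant $C=C(n)$ such that*

*(i) $y(\lambda_{va})\ge y(\nu_v)\ge0$ for $y\in Y_0$;*

*(ii) $|y(\lambda_{va}-\lambda_{wa})|\le C\,y(\nu_v+\nu_w)$ for $y\in Y_0$; and*

*(iii) $\lambda_{va}(U)+\nu_a(U)=k_a(U)-1$ whenever $k_v(U)=1$.*

**Proof.** For an oriented edge $e$, let $e^+$ and $e^-$ indicate that $e$ leaves or enters $U$. Then $\nu_v$ is a positive combination of all the conjunctions $e^\pm f^\pm$ with distinct $e,f\in v$. Let $I_v^k$ be the span of the conjunctions of width $k$ obtained by adding conditions to these.

For $y\in Y_0$, adding conditions to a conjunction within width 10 cannot increase its value. Hence

$$|y(\phi)|\le C_\phi\,y(\nu_v)\qquad(\phi\in I_v^{10},\ y\in Y_0).\tag{7}$$

The union of $v$ and $a$ consists of alternating cycles, a common edge counting as a cycle of length two. For each oriented cycle $Z$,

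$$\sum_{f\in Z}(f^+-f^-)=0.\tag{8}$$

Multiply (8) by $e^+$, where $e$ is an edge of $v$ in $Z$. This gives

$$e^+(k_a-1)\equiv2\sum_{f\in a\cap Z}e^+f^++\sum_{f\in a\setminus Z}e^+(f^++f^-)\pmod{I_v^4}.\tag{9}$$

Sum over $e\in v$ and both orientations. Modulo $I_v^4$, the function $k_v(k_a-1)$ is thus a nonnegative combination of conjunctions of width 4.

Next multiply any conjunction $e^+f^\pm$ on the right of (9) by identity (8) for the cycle containing $f$. Modulo $I_v^6+I_a^6$, the result is twice that conjunction if $f\in Z$, and plus or minus that conjunction otherwise. Therefore $k_v(k_a-1)\in I_v^6+I_a^6$. Interchanging $v$ and $a$ and subtracting,

$$k_a-k_v\in I_v^6+I_a^6.\tag{10}$$

Define

$$\lambda_{va}=k_v(k_a-1)(1-2k_a/n)+\Lambda\nu_v.$$

The factor $1-2k_a/n$ is the proportion of edges of $a$ outside the cut, so it is a nonnegative combination of conjunctions of width 2. Thus (7) and (9) give (i) for large $\Lambda$. Statement (ii) follows from (7) and (10), and (iii) follows by substitution. □

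**Theorem 7 (Polyhedral cones).** *$\mathrm{PM}_n$ has a second order formulation in which $X$ is a whole space of dimension $|\mathcal M|-1$ and $Y$ is a polyhedral cone with $O(n^{10})$ inequalities. The kernel is $C^\infty$ and linear in $y$.*

**Proof.** Let $X=\{x\in\mathbb R^{\mathcal M}:\sum x_a=1\}$, identified with a Euclidean space. Let $\Delta\subset X$ be the simplex with vertices $e_a$, and let $\pi e_a$ be the incidence vector of $a$. For a small $\eta>0$, put

$$q(x)=\sum_vx_v^2\nu_v,\qquad\beta_a(x)=\sum_v\frac{x_v^2}{|x|^2}\lambda_{va},\qquad\rho(t)=\eta\,(1-\exp(-t/\eta)).$$

Define $h_0:X\to\mathcal F$ by

$$h_0(x)=\sum_ax_a\nu_a-\frac{33+|x|^2}{34}\,q(x)+\sum_a\rho(x_a)\beta_a(x).$$

*Step 1: concavity near $\Delta$.* Fix $y\in Y_0$. In this step only, identify each element of $\mathcal F$ with its value under $y$. Constants may depend on $n$, but not on $y$ or $\eta$.

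Suppose that all $x_a\ge-\eta$, with $\eta$ so small that $|x|\le2$. For a direction $\xi$, put $G=q(\xi)+q(x)|\xi|^2$. The second derivative of $(33+|x|^2)q(x)$ along $\xi$ is at least

$$66q(\xi)-16\sqrt{q(\xi)q(x)}\,|\xi|+2q(x)|\xi|^2\ge G.\tag{11}$$

Choose $w$ minimizing $\nu_w$. Then

$$\beta_a=\lambda_{wa}+|x|^{-2}\sum_v(\lambda_{va}-\lambda_{wa})x_v^2,\qquad|\lambda_{va}-\lambda_{wa}|\le2C\nu_v.$$

The function $|x|^{-2}$ and its first two derivatives are bounded on $X$. The Cauchy–Schwarz inequality therefore gives

$$|D\beta_a[\xi]|\le C_1\sqrt{q(x)G},\qquad|D^2\beta_a[\xi,\xi]|\le C_1G.$$

Also $\beta_a\ge q(x)/4$, by Lemma 4(i). For $t\ge-\eta$ we have $|\rho|\le2\eta$, $0<\rho'\le3$ and $\rho''=-\rho'/\eta$. Hence the second derivative of $\rho(x_a)\beta_a$ along $\xi$ is at most

$$2\eta C_1G+\rho'(x_a)\Big(2C_1|\xi_a|\sqrt{q(x)G}-\frac{q(x)\xi_a^2}{4\eta}\Big)\le\eta(2C_1+12C_1^2)G.$$

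Fix $\eta$ so that the sum of these bounds over $a$ is at most $G/34$. By (11), the Hessian of $y(h_0)$ is then negative semidefinite wherever all $x_a\ge-\eta$, for every $y\in Y_0$.

*Step 2: concavity everywhere.* Every conjunction of width 10 has value between 0 and $y(1)$ under $y\in Y_0$. Hence $D^2y(h_0)[\xi,\xi]\le\mu(x)y(1)|\xi|^2$ on $X$, for a continuous function $\mu$ independent of $y$.

Choose a convex $C^\infty$ function $\omega$ that vanishes on $(-\infty,0]$ and satisfies $2\omega'(|x|^2+1)\ge\mu(x)$ on $X$. Put

$$\Phi(x)=\sum_a\omega\big(|x|^2-1-2x_a/\eta\big),\qquad h=h_0-\Phi\cdot1.$$

The function $\Phi$ is convex and vanishes, with its gradient, on $\Delta$. If some $x_a\le-\eta$, its Hessian is at least $\mu(x)$ times the identity. Thus $y(h)$ is concave on all of $X$ for every $y\in Y_0$.

*Step 3: the formulation.* Let $Y$ be the product of $Y_0$ with an orthant indexed by the edges, and set

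$$K(x,(y,t))=-y(h(x))-t^T\pi x.$$

Since $h(e_v)=\rho(1)\lambda_{vv}$, Lemma 4(i) and concavity give $K\le0$ on $\Delta\times Y$. This is (A1).

Let $U$ be odd, and choose $v$ with $k_v(U)=1$. Evaluation at $U$ is an element $y_U$ of $Y_0$, and $\nu_v(U)=\lambda_{vv}(U)=0$. At $e_v$, the function $y_U(q)$ vanishes with its gradient, and every weight $x_w^2/|x|^2$ is stationary. By Lemma 4(iii),

$$y_U(h(e_v))=0,\qquad Dy_U(h)(e_v)[\xi]=\sum_a\xi_a(k_a(U)-1).$$

Concavity yields

$$y_U(h(x))\le(\pi x)(\delta(U))-1\qquad(x\in X).\tag{12}$$

Given $c$, Edmonds' theorem and linear programming duality provide $s_U\ge0$ and $t\ge0$ such that

$$c^Tz-m(c)=\sum_{U\text{ odd}}s_U\big(z(\delta(U))-1\big)+t^Tz$$

whenever $z$ satisfies the degree equations. Every $\pi x$ satisfies them. By (12), the point $(\sum s_Uy_U,t)$ satisfies (A2). Together, (A1) and (A2) give $\operatorname{val}=m$. □

## 5. Conclusion

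Cone constraints can be eliminated from first order symmetric duality, but not from the second order theory with attainment or from the polynomial theory. Without constraints, a polynomial kernel of degree $d$ describes a fixed polytope to accuracy of order exactly $d^{-4}$. For second order formulations, the passage from orthants to cones saves exponentially many inequalities for perfect matching, while 0/1 quadratic programming needs exponentially many over all polyhedra.

Theorem 7 is a statement about constraints and does not give an efficient algorithm. We do not know whether its kernel can be chosen to be a polynomial, or to have polynomially many variables.
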